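# Worst-case range of validity of the loop summation for the inverse Ising problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small-correlation expansion of the inverse Ising problem multiplies the connected correlations of $N$ spins by a fictitious inverse temperature $\beta$. For small $\beta$, the sum of its loop diagrams gives couplings $O(\beta)$, whatever the data and whatever $N$. We ask whether the exact couplings behave in the same way. For magnetizations at most $m$ in absolute value, with $m$ bounded away from 1, and for small $\beta$, the answer is governed by $\Theta=N\beta(\beta+m^2)^2$. When $\Theta$ is small, the loop summation is accurate for all data. When $\Theta$ is large, some data have a coupling at least of order $\beta\Theta$. When $\beta$ and $m$ scale as powers of $N$ and $\Theta$ grows as a positive power, approximating the couplings to within $\beta$ is NP-hard. The worst-case threshold is thus $\beta\sim N^{-1/3}$ for unmagnetized data and $\beta\sim N^{-1}$ for fixed $m>0$.

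## 1. Introduction

Pairwise Ising models are commonly fitted to neural recordings and protein alignments. Collective modes often give such data a correlation matrix with very large eigenvalues, even when every single correlation is weak. In this section we define the problem, review what is known and state our results. They are proved in sections 2 to 4.

### 1.1 The fictitious temperature

We call *data* any probability law on $\{-1,1\}^N$. It has magnetizations $m_i$, connected correlations $c_{ij}$ and covariance matrix $\chi^{\rm data}$. We assume $|m_i|\le m\le\bar m$, where $\bar m\in(0,1)$ is fixed. The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on $\bar m$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Following Sessak and Monasson [1, 2], for $0\le\beta<1$ we consider the Ising law
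$$\mu_\beta(\sigma)\propto\exp\Big(\sum_{i<j}J^*_{ij}(\beta)\,\sigma_i\sigma_j+\sum_i h_i^*(\beta)\,\sigma_i\Big)$$
with magnetizations $m_i$ and connected correlations $\beta c_{ij}$. These are the moments of a mixture of the data with independent spins. That mixture has full support, so the parameters exist, are unique and are smooth in $\beta$. The same moments result from independently resampling each spin with probability $1-\sqrt\beta$. Thus $\beta$ also describes a pseudocount or a noisy recording.

Let $L_i=1-m_i^2$, $L=\operatorname{diag}(L_i)$ and $L_0=1-\bar m^2$. The covariance of $\mu_\beta$ is
$$\chi=(1-\beta)L+\beta\chi^{\rm data}.$$
With $P=\chi^{-1}$, the sum of the loop diagrams [1, section 5.1] is
$$J^{\rm loop}_{ij}=-P_{ij}\qquad(i\ne j).$$
All coupling matrices have zero diagonal.

Since $P_{ii}\ge1/L_i$, the positive semidefinite matrix $L^{-1}/(1-\beta)-P$ has diagonal entries at most $\beta/[(1-\beta)L_0]$. Hence, for $\beta\le1/2$,
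$$P_{ii}=L_i^{-1}+O(\beta),\qquad |J^{\rm loop}_{ij}|\le2\beta/L_0,\qquad\|J^{\rm loop}\|\le2/L_0. \tag{1}$$

The loop series can diverge already at $\beta\approx1/N$, but its sum remains stable for arbitrarily large eigenvalues, as stressed in [1]. Our question is whether this stability belongs to the inverse Ising problem or only to the approximation. *How small must $\beta$ be for the loop summation to be right for all data, and can another efficient method do better?*

### 1.2 Earlier results

**Mean-field inversion.** The loop formula coincides with mean-field inversion [3]. Barton et al. [4] showed that large pseudocounts compensate for its overestimation of strong couplings. They compare it with the couplings that generated the data, whereas we compare it with the exact solution for the shrunk correlations. Roudi et al. [5] identified a perturbative regime, limited by the population size, for rarely active neurons.

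**Bimodality.** Rostami et al. [6] found that pairwise models of large neural populations develop a second mode, which the Sessak–Monasson approximation misses. Our examples exploit this second mode, although [6] gives no bounds on the couplings.

**Complexity.** Deciding whether correlations are realizable is NP-hard [7]. Recovering parameters from moments is also hard in general [8, 9]. Efficient learning is possible from higher moments when the couplings have bounded absolute row sums [10]. For the direct problem, barely ordered ferromagnetic blocks serve as binary variables in hardness proofs [11], an idea that we borrow, and the critical window has recently been located [12].

To our knowledge, none of these works gives a range of $\beta$ in which inversion is correct for arbitrary data, or a matching hardness result.

### 1.3 Results

The relevant parameter is
$$\Theta=N\beta\,(\beta+m^2)^2 .$$
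There is a constant $C$ for which the following statements hold.

**Theorem 1.** *If $\beta+\Theta\le1/C$, then for all data with $|m_i|\le m$,*
$$\|J^*(\beta)-J^{\rm loop}\|\le C(\beta+\Theta),\qquad \max_{i,j}|J^*_{ij}(\beta)-J^{\rm loop}_{ij}|\le C\beta\,(\beta+\Theta).$$

Nothing is assumed about the spectrum of the data or about the phase of $\mu_\beta$.

**Theorem 2.** *If $\beta\le1/C$ and $\Theta\ge C$, there are data with $|m_i|\le m$ such that*
$$J^*_{12}(\beta)\le-\beta\Theta/C,\qquad\|J^*(\beta)\|\ge\Theta/C .$$

In particular, a fixed amount of noise does not keep the couplings bounded. Take $m=0$ and a small fixed $\beta$. In the noisy recording, each spin has conditional mean at most $\sqrt\beta$ in absolute value given all the others. The fitted model can nevertheless contain a coupling that grows linearly with $N$.

**Theorem 3.** *Fix $a>0$ and $q\in[0,\infty]$, and let $a_c=\max(1/3,\,1-4q)$. The input consists of a rational $\beta\le N^{-a}$ and the rational moments of some data with $|m_i|\le\bar mN^{-q}$. Consider two tasks: approximating $J^*(\beta)$ to within $\beta$ in every entry, and approximating it to within $1$ in operator norm.*

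1. *If $a>a_c$, the matrix $J^{\rm loop}$ solves both tasks for all large $N$.*
2. *If $a<a_c$, each task is NP-hard.*

Unmagnetized data correspond to $q=\infty$ and $a_c=1/3$. For such data, the error in Theorem 1 also has the right order when $N\beta^2$ is large.

**Theorem 4.** *If $N\beta^2\ge C$ and $N\beta^3\le1/C$, the moments $m_j=0$, $c_{jk}=\frac12\cos(2\pi(j-k)/N)$ give*
$$\|J^*(\beta)-J^{\rm loop}\|\ge N\beta^3/C .$$

Adding independent spins does not change the error. Theorems 1 and 4 therefore show that, for $m=0$ and $\beta\to0$, the worst-case error in operator norm vanishes if and only if $N\beta^3\to0$.

## 2. The loop summation below the threshold

In this section we prove Theorem 1 without any series expansion. We first express the error through the nonlinear part of the local magnetizations. We then bound that part with an exact identity.

We write $J=J^*(\beta)$, denote averages under $\mu_\beta$ by $\langle\cdot\rangle$, and set
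$$V=N(\beta+m^2)^2,\qquad\theta=\beta(1+V)=\beta+\Theta .$$
Until section 2.4 we assume that $\theta$ is small and that, with $K_0=6/L_0^2$,
$$\|J\|\le K_0,\qquad (J\chi J)_{ii}\le K_0\beta\quad\text{for all }i. \tag{H}$$

### 2.1 Local fields

Let $\ell_i=h^*_i+\sum_jJ_{ij}\sigma_j$, $t_i=\tanh\ell_i$ and $D_i=1-t_i^2$. We use the centered vectors
$$s_i=\sigma_i-m_i,\qquad\tau_i=t_i-m_i,\qquad\eta=s-\tau,\qquad x=Js=\ell-\langle\ell\rangle .$$
Let $\sigma^k$ be $\sigma$ with spin $k$ reversed, and let $\partial_kf=\frac12\sigma_k[f(\sigma)-f(\sigma^k)]$. Averaging over $\sigma_k$ gives Callen's identity [13] in the form
$$\langle\eta_kf\rangle=\langle D_k\,\partial_kf\rangle. \tag{2}$$

Write $\bar D=\operatorname{diag}\langle D_i\rangle$. Hypothesis (H), the bound $\chi\succeq L_0/2$ and the Lipschitz property of $\tanh$ give
$$\langle x_i^2\rangle,\quad\sum_jJ_{ij}^2,\quad\langle\tau_i^2\rangle,\quad\operatorname{Var}D_i,\quad|\bar D_{ii}-L_i|\ \le\ C\beta. \tag{3}$$

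Taylor's formula gives $m_i=\tanh\langle\ell_i\rangle+O(\beta)$. Hence $\epsilon_i=\tanh^{-1}m_i-\langle\ell_i\rangle$ is $O(\beta)$. The nonlinear part of $\tau_i$ is measured by
$$r_i=L_i(x_i-\epsilon_i)-\tau_i=\int_0^{x_i-\epsilon_i}\big[\tanh^2(\tanh^{-1}m_i+u)-m_i^2\big]\,du .$$
Let $\omega_i=2|m_i\tau_i|+\tau_i^2$. Then
$$|D_i-L_i|\le\omega_i,\qquad|r_i|\le|x_i-\epsilon_i|\,\omega_i,\qquad|\epsilon_i|\le C\sqrt{\beta\langle\omega_i^2\rangle}. \tag{4}$$
The last bound follows from $\langle r_i\rangle=-L_i\epsilon_i$ and the Cauchy–Schwarz inequality.

### 2.2 Expression of the error

By Eq. (2), $\langle\eta s^T\rangle=\bar D$. The residual of $\eta$ after orthogonal projection on the affine functions of $\sigma$ is therefore $\zeta=\eta-\bar DPs$. The differences $\eta-r$ and $\eta+\tau$ are affine, so $\zeta$ is also the residual of $r$ and of $-\tau$. The matrix $R=\langle\zeta\zeta^T\rangle$ thus satisfies
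$$\langle\eta\eta^T\rangle=\bar DP\bar D+R,\qquad0\preceq R\preceq\langle rr^T\rangle,\qquad R_{ii}\le C\beta. \tag{5}$$

Eq. (2) also gives $\langle\eta_j^2\rangle=\bar D_{jj}$ and, for $j\ne k$,
$$\langle\eta_j\eta_k\rangle=-\langle D_k\partial_kt_j\rangle=-J_{jk}\langle D_jD_k\rangle+O(J_{jk}^2). \tag{6}$$
By Eq. (3), this equals $-J_{jk}[L_jL_k+O(\sqrt\beta)]$. By Eqs. (1) and (5), it is $O(\beta)$. Hence $J_{jk}=O(\beta)$. Inserting this back into Eq. (6), with $\langle D_jD_k\rangle=L_jL_k+O(\beta)$, we obtain
$$L_jL_k\,(J^{\rm loop}_{jk}-J_{jk})=R_{jk}+O(\beta^2)\qquad(j\neq k). \tag{7}$$

For the operator norm we use Schur's inequality for the entrywise product:
$$\|A\circ B\|\le\max_iA_{ii}\,\|B\|\qquad\text{when }A\succeq0.$$
The matrix with entries $J_{jk}\langle D_jD_k\rangle$ equals $\bar DJ\bar D+\operatorname{Cov}(D)\circ J$, which is $LJL+O(\beta)$ in norm. The remainder in Eq. (6) has absolute row and column sums $O(\beta)$. Comparing with Eq. (5) and using Eq. (1), we obtain, in operator norm,
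$$L^{-1}-J=P+L^{-1}RL^{-1}+O(\beta),\qquad J^{\rm loop}-J=L^{-1}RL^{-1}+O(\beta). \tag{8}$$
It remains to bound $R$.

### 2.3 Evaluation of the fourth moments

Since $R\succeq0$, Eq. (8) provides a constant $C_1$ such that the diagonal matrix $\Lambda=L^{-1}+C_1\beta$ satisfies $\Lambda-J\succeq P$. We define
$$G=(\Lambda-J)^{-1},\qquad H=JGJ,\qquad B=JG=(J+H)\Lambda^{-1}.$$
As $0\prec G\preceq\chi$, hypothesis (H) gives $H_{ii}\le C\beta$. All entries of $H$ and $B$ are therefore $O(\beta)$. By Eq. (3) and Schur's inequality,
$$\|B\circ J\|\le\|J\circ J\|+\|H\circ J\|\le C\beta .$$

We now introduce
$$\rho=x-\Lambda\tau,\qquad g=B\rho,\qquad W=\sum_j\tau_j^4+\rho^TG\rho .$$
From $(\Lambda-J)s=\Lambda\eta-\rho$ we get $\tau=GJ\eta-G\rho$. This gives two identities, valid in every configuration:
$$\rho\cdot\tau+\rho^TG\rho=g\cdot\eta,\qquad x=(J+H)\eta-g. \tag{9}$$

Let $\gamma_j=1-\Lambda_jD_j$, the derivative of $\rho_j$ with respect to $x_j$, and let $v=(B\circ J)\gamma$. By Eq. (4), $|\gamma_j|\le C(\omega_j+\beta)$. We also have $|\rho|^2\le\|\Lambda-J\|\,\rho^TG\rho$ and $g_k^2\le H_{kk}\,\rho^TG\rho$. Together these give the pointwise bounds
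$$|\omega|^2+|\gamma|^2\le C(V+W),\quad|\rho|^2\le CW,\quad g_k^2\le C\beta W,\quad|v|\le C\beta\sqrt{V+W}. \tag{10}$$

**Lemma 1.** *For $F=1$ and for $F=\beta+x_i^2$, one has $\langle FW\rangle\le C(1+V)\langle F\rangle$.*

*Proof.* We start with the left side of the first identity in Eq. (9). Every term of the series of $\tanh^{-1}$ is increasing, and $t_j^2+t_jm_j+m_j^2\ge\tau_j^2/4$. Keeping the first two terms,
$$(x_j-\epsilon_j)\tau_j=(\tanh^{-1}t_j-\tanh^{-1}m_j)\,\tau_j\ge\tau_j^2+\tau_j^4/12 .$$
Moreover $\Lambda_j\le1+C(\beta+m^2)$. By Eq. (4), $|\epsilon_j\tau_j|\le\delta\langle\omega_j^2\rangle+C\beta\tau_j^2/\delta$ for any $\delta>0$. Thus
$$\rho_j\tau_j\ge\tau_j^4/24-C_\delta(\beta+m^2)^2-\delta\langle\omega_j^2\rangle .$$
We sum over $j$, use Eq. (10) and fix a small $\delta$. This yields
$$W\le24\,g\cdot\eta+CV+\tfrac14\langle W\rangle. \tag{11}$$

Next, Eq. (2) and the product rule give
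$$\langle F\,g\cdot\eta\rangle=\Big\langle\sum_kD_kF(\sigma^k)\,\partial_kg_k\Big\rangle+\Big\langle\sum_kD_k\,g_k\,\partial_kF\Big\rangle. \tag{12}$$
In the first sum, $F(\sigma^k)\le CF(\sigma)$ and
$$\partial_kg_k=\sum_jB_{kj}\big[J_{jk}\gamma_j+O(J_{jk}^2)\big]=v_k+O(\beta^2).$$
Since $N\beta^2\le V$, this sum is at most
$$CF\big(\sqrt N|v|+N\beta^2\big)\le CF\sqrt{V(V+W)}.$$

The second sum vanishes for $F=1$. For $F=\beta+x_i^2$, we have $\partial_kF=2J_{ik}x_i-2\sigma_kJ_{ik}^2$. Using $D_k=\Lambda_k^{-1}(1-\gamma_k)$ and $J\Lambda^{-1}g=g-J\Lambda^{-1}\rho$, we find from Eqs. (3) and (10)
$$\Big|\sum_kJ_{ik}D_kg_k\Big|\le|g_i|+C\sqrt\beta\,|\rho|+C\sqrt\beta\,|\gamma|\max_k|g_k|\le C\sqrt{\beta W}+C\beta(V+W).$$
Also $\sum_kJ_{ik}^2|g_k|\le C\beta\sqrt{\beta W}$. Since $|x_i|\le F/\sqrt\beta$ and $\beta\le F$, the second sum is at most
$$CF\big[\sqrt W+\sqrt\beta\,(V+W)\big].$$

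For small $\beta$, Eq. (12) therefore gives
$$24\langle F\,g\cdot\eta\rangle\le\tfrac12\langle FW\rangle+C(1+V)\langle F\rangle.$$
Combining this with Eq. (11),
$$\langle FW\rangle\le\big[C(1+V)+\tfrac12\langle W\rangle\big]\langle F\rangle .$$
We apply this first to $F=1$ and then to $F=\beta+x_i^2$. ∎

We can now bound $\langle x_i^4\rangle$. We multiply component $i$ of the second identity in Eq. (9) by $x_i^3$ and apply Eq. (2), using
$$\partial_kx_i^3=3J_{ik}x_i^2+O\big(J_{ik}^2(|x_i|+\beta)\big),\qquad\sum_k(J+H)_{ik}D_kJ_{ik}=H_{ii}-v_i .$$
The result is
$$\langle x_i^4\rangle=3\langle x_i^2(H_{ii}-v_i)\rangle-\langle x_i^3g_i\rangle+O(\beta^2).$$
By Eq. (10), $|H_{ii}-v_i|\le C\beta(1+V+W)$ and $|x_i^3g_i|\le\frac12x_i^4+C\beta x_i^2W$. Lemma 1 then gives
$$\langle x_i^4\rangle\le C\beta\theta. \tag{13}$$

### 2.4 End of the proof

Since $\omega_i\le4|x_i-\epsilon_i|$, Eqs. (4), (5) and (13) give
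$$R_{ii}\le\langle r_i^2\rangle\le C\beta\theta.$$
For a unit vector $u$, Eq. (4) gives $(u\cdot r)^2\le|\omega|^2\sum_ju_j^2(x_j-\epsilon_j)^2$. Hence, by Lemma 1,
$$\|R\|\le C\max_j\big\langle(\beta+x_j^2)(V+W)\big\rangle\le C\theta .$$
With Eqs. (7) and (8), this proves both bounds of Theorem 1 under (H).

We finally remove (H). As $J_{ii}=0$, the Cauchy–Schwarz inequality for the form $\chi^{\rm data}$ gives
$$L_i\langle x_i^2\rangle-\langle x_ir_i\rangle=\langle x_i\tau_i\rangle=\langle x_is_i\rangle=\beta(J\chi^{\rm data})_{ii}\le\sqrt{\beta\langle x_i^2\rangle}. \tag{14}$$
Thus $L_i\langle x_i^2\rangle^{1/2}\le\sqrt\beta\,(1+C\sqrt\theta)$. We also have $\|J\|\le2/L_0+C\theta$. For small $\theta$, hypothesis (H) therefore implies itself with $K_0/2$ in place of $K_0$.

For fixed data, $J^*(\beta')$ is smooth and vanishes at $\beta'=0$. So (H) holds for all sufficiently small $\beta'>0$. Since $\theta$ increases with $\beta'$, continuity extends (H) to the whole interval $(0,\beta]$. ∎

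## 3. The couplings above the threshold

In this section we prove Theorems 2 and 3 with one construction. We apply it first to two blocks of spins and then to graph colouring.

The idea is the following. In a maximum-entropy model, a large block produces a small prescribed variance most cheaply by reversing completely on rare occasions. A small block $T$ cannot follow these large excursions proportionally, because its magnetization is bounded. Forcing $T$ to correlate with them costs entropy. This cost depends strongly on the correlation inside $T$, whose conjugate parameter is a coupling.

### 3.1 A block model

Below, $z$ runs over $\{0,1\}^d$ and $\mathbf 1=(1,\dots,1)$. Let $\Sigma_0$ be the sum of $zz^T$ over the vectors with one or two nonzero entries. We consider pairs $(\Sigma,b)$ with $b\in\mathbb R^d$ and
$$\Sigma=\Sigma_0+\sum_{z\ne0}\lambda_zzz^T,\qquad\lambda_z\ge0. \tag{15}$$

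- The pair is *compatible* if, for some decomposition (15), $b=\sum_z\lambda_z\xi_zz$ with $|\xi_z|\le1$.
- The pair is *obstructed* if there are a vector $u$ and a symmetric matrix $Q$ with
$$u\cdot\mathbf 1=0,\quad Q\mathbf 1=0,\quad|u\cdot z|\le z^TQz\ \text{ for all }z,\quad u\cdot b\ge\operatorname{Tr}(Q\Sigma)+1. \tag{16}$$

Let $\Gamma$ be an integer bounding $\operatorname{Tr}\Sigma$ and $|b|$, and also $|u|$ and $\|Q\|$ in the obstructed case. Note that $d\le\Gamma$.

We take blocks $A_1,\dots,A_d$ of $n$ spins each and a block $T$ of $k=\lceil1/\beta\rceil$ spins. Any remaining spins are independent and unbiased, and play no role. We set
$$w=\tfrac12\max(m,\sqrt\beta),\qquad\Omega=nw^4\beta,\qquad\kappa=\frac1{16\Gamma^2},\qquad p=\kappa\beta .$$

For centered random variables $Y\in\mathbb R^d$ and $X\in\mathbb R$, we define a law $\mathcal L(Y,X)$ as follows. Given $(Y,X)$, the spins are independent, with mean $w(1-2Y_\alpha)$ in $A_\alpha$ and mean $X$ in $T$. These means must lie in $[-1,1]$. If $m<\sqrt\beta$, all spins are then reversed together with probability $1/2$.

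The first two moments of $\mathcal L(Y,X)$ depend only on the covariance of $(Y,X)$. We want $\mu=\mu_\beta$ to have the moments corresponding to
$$\mathbb E\,YY^T=p\Sigma,\qquad\mathbb E\,XY=pb,\qquad\mathbb E\,X^2=\beta. \tag{17}$$

Such data exist. Let $\varepsilon\in\{\pm1\}$ and $\varepsilon'\in\{\pm1\}^d$ be independent and uniform. Since $\Sigma\succeq I$, we can define
$$Y^0=\kappa b\,\varepsilon+(\kappa\Sigma-\kappa^2bb^T)^{1/2}\varepsilon',\qquad|Y^0|\le\kappa\Gamma+\sqrt{\kappa\Gamma d}<\tfrac12 .$$
If $m\ge\sqrt\beta$, the data are $\mathcal L(Y^0,\varepsilon)$. Otherwise they have conditional means $\frac12-\sqrt\beta\,Y_\alpha^0$ in $A_\alpha$ and $\varepsilon$ in $T$, followed by the random reversal. In both cases $|m_i|\le m$, and multiplying the connected correlations by $\beta$ gives the moments (17).

By uniqueness of $\mu$, all pairs in $T$ have the same coupling $J_T$.

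**Proposition 1.** *There is a constant $C$ such that, if $\beta\le1/(C\Gamma^6)$ and $\Omega\ge C\Gamma^{12}$, then*
$$J_T\le-\frac{\beta\,\Omega}{C\,\Gamma^{12}}\quad\text{for an obstructed pair},\qquad J_T\ge-C\beta\,(\Gamma+\beta\Omega)\quad\text{for a compatible pair}.$$

### 3.2 Comparison of entropies

We write $\bar\sigma$ for the mean of the spins in a block and KL for the relative entropy. Our reference for one block of $n$ spins is the Curie–Weiss law with spontaneous magnetization $w$:
$$\nu_0\propto\exp\Big(\frac{\tanh^{-1}w}{2w}\,n\bar\sigma^2\Big).$$
The following estimates are proved in Appendix A.

**Lemma 2.** *Suppose that $w\le1/2$ and $\Delta=(nw^4)^{-1/2}\le1/8$.*

1. *The average of $\exp[nw^2(|\bar\sigma|-w)^2/C]$ under $\nu_0$ is at most $C$.*
2. *Let $|\delta|\le1/4$ and let $U$ be uniform on $[-1,1]$. For either sign, the law of $n$ spins that are independent given $U$, with mean $\pm w(1+\delta+2\Delta U)$, has relative entropy at most $C(1+nw^4\delta^2)$ with respect to $\nu_0$.*

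The lemma applies here because $\Delta^2=\beta/\Omega$. Let $\nu$ be the product of $\nu_0$ on each $A_\alpha$ and the uniform law on $T$.

Let $\mu'=\mathcal L(Y,X)$ satisfy the first two conditions in Eq. (17). Its first two moments then differ from those of $\mu$ only on pairs in $T$. The function $\log(\mu/\nu)$ has degree two, with coefficient $J_T$ on these pairs. The inequality $\mathrm{KL}(\mu'\|\mu)\ge0$ therefore reads
$$\binom k2J_T\,(\mathbb EX^2-\beta)\le\mathrm{KL}(\mu'\|\nu)-\mathrm{KL}(\mu\|\nu). \tag{18}$$

**Lower bound for an obstructed pair.** We define
$$y_\alpha=-\frac{\bar\sigma_\alpha}{2w},\qquad z_\alpha=\mathbb 1[\bar\sigma_\alpha<0],\qquad e=y+\tfrac12\mathbf 1-z ,$$
so that $|e_\alpha|=\big||\bar\sigma_\alpha|-w\big|/(2w)$. By Eq. (17),
$$\langle\bar\sigma_Ty\rangle=pb,\qquad\langle\bar\sigma_T^2\rangle\le2\beta.$$
Moreover $\langle yy^T\rangle-\frac14\mathbf 1\mathbf 1^T-p\Sigma$ is diagonal, with entries between $0$ and $1/(4nw^2)\le\beta/\Omega$.

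By Eq. (16), $u\cdot y=u\cdot z+u\cdot e$ and $|u\cdot z|\le(y-e)^TQ(y-e)$. Since $|\bar\sigma_T|\le1$,
$$\bar\sigma_T\,(u\cdot y)\le y^TQy+\big(2|Qy|+\Gamma|\bar\sigma_T|\big)|e|+\Gamma|e|^2 .$$
Our assumption on $\Omega$ gives $\langle y^TQy\rangle\le p\operatorname{Tr}(Q\Sigma)+p/2$ and $\langle|Qy|^2\rangle\le\Gamma^2\beta$. Averaging and using the last condition in Eq. (16),
$$p/2\le4\Gamma\sqrt{\beta\langle|e|^2\rangle}+\Gamma\langle|e|^2\rangle .$$
Hence $\langle|e|^2\rangle\ge\beta/(C\Gamma^6)$.

We apply the variational inequality $\mathrm{KL}(\mu\|\nu)\ge\langle f\rangle-\log\mathbb E_\nu e^f$, with $f$ the sum over the blocks of the exponent in Lemma 2(1). This gives
$$\mathrm{KL}(\mu\|\nu)\ge\frac{\Omega}{C\Gamma^6}-Cd. \tag{19}$$

**Trial laws.** For $K\in[\Gamma,\infty]$, let
$$\Xi=\frac{\Delta^2}{3p}\,I+\frac{\kappa}{K^2}\,bb^T .$$
Its entries are at most $1/(4d)$ in absolute value. We define $\bar z_\alpha\in[0,\frac12]$ by
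$$\bar z_\alpha(1-\bar z_\alpha)=p(\Sigma-\Xi)_{\alpha\alpha}.$$
Then $\sum_\alpha\bar z_\alpha\le2p\Gamma\le\beta/8$, and the entries of $\Xi'=\Xi-\bar z\bar z^T/p$ are at most $1/(2d)$ in absolute value.

It follows that $\Sigma_0-\Xi'=\sum_z\lambda'_zzz^T$ with $\lambda'_z\ge0$. Indeed, we can give the pair $\{\alpha,\alpha'\}$ the weight $1-\Xi'_{\alpha\alpha'}$, and the singleton $\{\alpha\}$ the weight $1-\Xi'_{\alpha\alpha}+\sum_{\alpha'\ne\alpha}\Xi'_{\alpha\alpha'}$.

Let $Z$ equal $z\ne0$ with probability $p(\lambda_z+\lambda'_z)$, and $0$ otherwise. Then
$$\mathbb E\,ZZ^T=p(\Sigma-\Xi)+\bar z\bar z^T .$$
The trace shows that the prescribed probabilities sum to at most $\beta/8$, so $Z$ is well defined. The diagonal shows that $\mathbb EZ=\bar z$.

Let $U$ be uniform on $[-1,1]^d$ and let $\varepsilon$ be a uniform sign, with $Z$, $U$ and $\varepsilon$ independent. We set
$$Y=Z-\bar z+\Delta U+\frac{\kappa\sqrt\beta}{K}\,b\,\varepsilon .$$
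This vector is centered, with covariance $p\Sigma$. Given $(Z,\varepsilon)$, the blocks are independent and of the form in Lemma 2(2), with
$$\Big(\sum_\alpha\delta_\alpha^2\Big)^{1/2}\le\frac\beta4+\frac{\sqrt\beta}{8K}.$$

Let $X\in[-1,1]$ be a centered function of $(Z,\varepsilon)$. A spin of mean $X$ has relative entropy at most $X^2$ with respect to an unbiased spin. By convexity of KL and the invariance of $\nu$ under reversal,
$$\mathrm{KL}(\mu'\|\nu)\le C\big(d+\beta\Omega+\Omega/K^2\big)+k\,\mathbb EX^2. \tag{20}$$

*Proof of Proposition 1.* For an obstructed pair, we take $X=K\sqrt\beta\,\varepsilon$ with $K^2=C_2\Gamma^6$ and $C_2$ a large constant. Then $\mathbb E\,XY=pb$. Our assumption on $\beta$ ensures that $K^2\beta\le1$, so the right side of Eq. (20) is at most $C(d+\Omega/K^2)+2K^2$.

Choosing first $C_2$ and then the constant in the assumptions large enough, Eq. (19) shows that the right side of Eq. (18) is at most $-\Omega/(C\Gamma^6)$. The factor multiplying $J_T$ is positive and at most $2K^2/\beta$. This gives the first bound.

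For a compatible pair, we take $K=\infty$ and the decomposition that represents $b$. We set $X=\lambda_z\xi_z/(\lambda_z+\lambda'_z)$ when $Z=z\ne0$. When $Z=0$, $X$ takes the constant value that makes $\mathbb EX=0$. Then $\mathbb E\,XY=pb$ and
$$\mathbb EX^2\le3\,\mathbb P(Z\ne0)\le\beta/2.$$
Eqs. (18) and (20), with $\mathrm{KL}(\mu\|\nu)\ge0$, give the second bound. ∎

### 3.3 A simple case: two blocks

We take $d=2$ and
$$\Sigma=\Sigma_0=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad b=(3,0),\qquad u=(1,-1),\qquad Q=uu^T .$$
Eq. (16) holds, and we may take $\Gamma=4$.

Let $n=\lfloor(N-k)/2\rfloor$. If $\Theta$ is large, so is $N\beta$. Hence $n\ge N/4$ and $\Omega\ge\Theta/256$. Proposition 1 gives $J_T\le-\beta\Theta/C$. Testing $J^*$ on the normalized indicator of $T$ gives
$$\|J^*\|\ge(k-1)|J_T|\ge\Theta/C .$$
This proves Theorem 2. ∎

### 3.4 The general case: graph colouring

Part 1 of Theorem 3 follows from Theorem 1, since $\beta+\Theta\to0$ when $a>a_c$. For part 2 we reduce from 3-colourability, which is NP-complete [14].

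Take a graph with $n_0\ge3$ vertices. The blocks are indexed by two symbols $0$ and $*$, and by the set $\mathcal V$ of the $3n_0$ pairs (vertex, colour). Two distinct pairs *conflict* if they have the same vertex, or if they have the same colour on adjacent vertices. A set $S\subset\mathcal V$ is *proper* if it contains no conflict. The graph is colourable exactly when there is a proper set of size $n_0$.

Let $z_S$ be the indicator of $S\cup\{*\}$. With sums over the proper sets of size at most two, including the empty set, we define
$$\Sigma_1=3n_0^2\sum_Sz_Sz_S^T,\qquad b_1=2\,(3\cdot\mathbb 1_{\{*\}}+\mathbb 1_{\mathcal V})-3n_0^2\sum_Sz_S .$$
Writing $z'_\alpha=z_\alpha-z_0$, we define $u$ and $Q$ by
$$u\cdot z=\sum_{\alpha\in\mathcal V}z'_\alpha-(n_0-1)z'_*,$$
$$z^TQz=-z'_*\,(u\cdot z)+6n_0\Big[\sum_{\text{conflicts }\{\alpha,\alpha'\}}z'_\alpha z'_{\alpha'}+\sum_{\alpha\in\mathcal V}z'_\alpha(z'_\alpha-z'_*)\Big].$$
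Finally, let $M=|\operatorname{Tr}(Q\Sigma_0)|+1$, $\Sigma=\Sigma_0+M\Sigma_1$ and $b=Mb_1$. The matrix $\Sigma$ has the form (15) for every graph, and $\Gamma$ can be taken polynomial in $n_0$.

**If the graph is not colourable, the pair is obstructed.** Clearly $u\cdot\mathbf 1=0$ and $Q\mathbf 1=0$. Both $|u\cdot z|$ and $z^TQz$ are invariant under $z\mapsto\mathbf 1-z$, so we may assume $z_0=0$. The bracket is then a nonnegative integer.

If the bracket vanishes, either $z=0$ or $z=z_S$ with $S$ proper. In the latter case $|S|\le n_0-1$, so $z^TQz=-u\cdot z=|u\cdot z|$. If the bracket does not vanish, $z^TQz\ge3n_0\ge|u\cdot z|$.

Lastly, $u\cdot b_1=\operatorname{Tr}(Q\Sigma_1)+6$. Our choice of $M$ then gives the last condition in Eq. (16).

**If the graph is colourable, the pair is compatible.** Cyclic permutations of the colours give proper sets $S_1,S_2,S_3$ of size $n_0$ with $\sum_jz_{S_j}=3\cdot\mathbb 1_{\{*\}}+\mathbb 1_{\mathcal V}$. Comparing entries shows that
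$$z_{S_j}z_{S_j}^T=\sum_{S\subset S_j,\ |S|\le2}\pi_{|S|}\,z_Sz_S^T,\qquad\pi_2=1,\quad\pi_1=2-n_0,\quad\pi_0=\binom{n_0-1}2 .$$
Since $\pi_0,\pi_1,\pi_2\le n_0^2$, we can write
$$\Sigma_1=\sum_jz_{S_j}z_{S_j}^T+\sum_{|S|\le2}\lambda_Sz_Sz_S^T,\qquad\lambda_S\ge0 .$$
Column $*$ of this identity gives
$$b_1=\sum_jz_{S_j}-\sum_{|S|\le2}\lambda_Sz_S,$$
which is the required representation.

**Choice of the parameters.** We may increase $a$ and $q$ slightly so that they are rational (or $q=\infty$), keeping $a<a_c$. We take $N=\Gamma^{j}$ for a large fixed integer $j$. Let $\sqrt\beta$ and $m$ be the largest powers of 2 not exceeding $N^{-a/2}$ and $\bar mN^{-q}$ respectively, with $m=0$ if $q=\infty$. Let $n=\lfloor(N-k)/d\rfloor$.

The moments of the data are then rational and computable in polynomial time. Since $a<1$, we have $k\le N/2$ and
$$\Omega\ge N^{a_c-a}/(C\Gamma).$$
By the choice of $j$, both $\Omega$ and $1/\beta$ can be made to exceed any prescribed power of $\Gamma$. Proposition 1 then applies, and its two bounds are separated by more than $4\beta$.

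An entrywise approximation gives $J_T$ to within $\beta$. An approximation in operator norm gives it to within $1/(k-1)\le2\beta$, by testing on the normalized indicator of $T$. Either one decides colourability. ∎

## 4. Checking the size of the error: a ring of spins

In this section we prove Theorem 4. Let $\phi_j=2\pi j/N$. The data consist of conditionally independent spins with means $\cos(\phi_j-\phi)$, where $\phi$ is a uniform angle, as for neurons with cosine tuning.

The estimates of section 2 apply, with $L=I$, $\epsilon=0$, $\tau=t$, $r=x-t$ and $\theta\le2N\beta^3$. By uniqueness, $\mu_\beta$ is invariant under cyclic shifts, so $J$, $P$ and $R$ are circulant. With $\hat f_l=N^{-1/2}\sum_jf_je^{-il\phi_j}$,
$$\langle|\hat\sigma_1|^2\rangle\ge N\beta/4,\qquad\langle|\hat\sigma_3|^2\rangle\le1 .$$

We have $r=\zeta+(\bar DP-I+J)\sigma$, and the matrix in parentheses has norm $O(\theta)$ by Eq. (8). Therefore
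$$\|R\|^{1/2}\ge\langle|\hat\zeta_3|^2\rangle^{1/2}\ge\langle|\hat r_3|\rangle-C\theta. \tag{21}$$

Let $\tilde t_j=A\cos(\phi_j-\psi)$, with random $A\ge0$ and $\psi$, be the projection of the vector $t$ on the Fourier modes $\pm1$. By Eq. (5), $\langle|\hat\eta_1|^2\rangle\le C$. Since $t=\sigma-\eta$ and $(N\beta)^{-1}\le\theta$,
$$\langle\tilde t_j^2\rangle=\tfrac12\langle A^2\rangle=\tfrac2N\langle|\hat t_1|^2\rangle\ge\tfrac\beta2\,(1-C\sqrt\theta).$$

Here $\chi-(1-\beta/2)I$ is positive semidefinite with diagonal $\beta/2$. Eq. (14) therefore holds with $\beta/2$ on its right side, and
$$\langle t_j^2\rangle\le\langle x_j^2\rangle\le\tfrac\beta2(1+C\sqrt\theta).$$
By orthogonality and shift invariance, $\langle(t_j-\tilde t_j)^2\rangle\le C\beta\sqrt\theta$.

Lemma 1 gives $\langle A^4\rangle\le4\langle t_j^4\rangle\le4\langle W\rangle/N\le C\beta^2$. We also have $|r_j-t_j^3/3|\le t_j^2|r_j|$ and $\langle r_j^2\rangle\le C\beta\theta$. The Cauchy–Schwarz inequality then yields
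$$\langle|r_j-\tilde t_j^3/3|\rangle\le C\beta^{3/2}\theta^{1/4}.$$

The third Fourier coefficient of $\tilde t^3/3$ has modulus $\sqrt NA^3/24$. Using $\langle A^3\rangle\ge\langle A^2\rangle^{3/2}$,
$$\langle|\hat r_3|\rangle\ge\sqrt{N\beta^3}\,\big(\tfrac1{24}-C\theta^{1/4}\big).$$
For small $\theta$, Eq. (21) gives $\|R\|\ge N\beta^3/48^2$. By Eq. (8), the error is at least $\|R\|-C\beta$. This proves Theorem 4, since $N\beta^2$ is large. ∎

## 5. Conclusion

We have located the worst-case range of validity of the loop summation at small $\beta$, up to constant factors in $\Theta$. For unmagnetized data it extends to $\beta\sim N^{-1/3}$, far beyond the value $1/N$ at which the loop series can diverge. For fixed $m>0$ it ends at $\beta\sim1/N$. Unless P = NP, no polynomial-time method improves either exponent.

The two-spin correction of [1, 2] has entries $O(\beta^2(\beta+m^2))$ and norm $O(\Theta)$. The corrected formula therefore also satisfies Theorem 1, and it also misses the large couplings of Theorem 2.

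These results have limitations. Theorems 2 and 3 concern specially built data and do not say that typical data behave badly. The moments are assumed exact. The constants have not been optimized, and those in Theorem 1 are not uniform as $\bar m\to1$, which is the regime of rarely active neurons.

Two questions remain open. The first is the dependence of the threshold on $1-m^2$ in that regime. The second is the largest possible size of the couplings far above the threshold, for which Theorem 2 gives only a lower bound.

## Appendix A. Details on the Curie–Weiss blocks

We prove Lemma 2. Let $f_0=\tanh^{-1}w$. By a Gaussian transform, $\nu_0$ is a mixture of laws of independent spins with mean $\tanh f$. The field $f$ has density $e^{-n\Phi(f)}/\mathcal Z$, where $\Phi$ is even, $\Phi(f_0)=0$ and
$$\Phi'(f)=f\,\Big[\frac{\tanh f_0}{f_0}-\frac{\tanh f}{f}\Big].$$

The function $\tanh f/f$ decreases on $[0,\infty)$. On $[0,2]$ its derivative lies between $-Cf$ and $-f/C$. Hence $\Phi$ is comparable to $(f^2-f_0^2)^2$ on $[0,2]$, and $\Phi'(f)\ge f/C$ for $f\ge2$. It follows that
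$$\Phi(f)\ge w^2(|f|-f_0)^2/C\quad\text{for all }f,$$
$$\Phi(f)\le Cw^2(|f|-f_0)^2\quad\text{when }|\tanh f|\le3w/2 .$$
In particular, $\mathcal Z$ is comparable to $(nw^2)^{-1/2}=w\Delta$.

For part 1, these bounds give $\mathbb E\exp[nw^2(|f|-f_0)^2/C]\le C$. Given $f$, Hoeffding's lemma gives $\mathbb E\exp[n(\bar\sigma-\tanh f)^2/4]\le\sqrt2$. We combine the two using
$$(|\bar\sigma|-w)^2\le2(\bar\sigma-\tanh f)^2+2(|f|-f_0)^2 .$$

For part 2, the law in question is a mixture of the same product laws, with $\tanh f=\pm w(1+\delta+2\Delta U)$. This field has density at most $1/(4w\Delta)$. On its support, $\Phi\le Cw^4(\delta^2+\Delta^2)$. The relative entropy of the spin laws is at most that of the field laws, and hence at most
$$\log\frac{\mathcal Z}{4w\Delta}+Cnw^4(\delta^2+\Delta^2)\le C(1+nw^4\delta^2).\qquad∎$$
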